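# Relative Karhunen–Loève Operators at an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative Karhunen–Loève (K-L) operator of degree $M$ is the best linear approximation of rank $M$ for a signal in noise. It reads only $M$ linear features of the data, but these features depend on the noise level. We ask how many features must be kept when they are chosen knowing the level only up to a factor $\kappa$.

We construct examples which limit every choice of features, and we prove corresponding upper bounds. For fixed $m\ge M$, the worst-case error ratio with $m$ features has order $\kappa^{1/(2\lfloor m/M\rfloor)}$. For $M=1$ we determine it to within an additive 1. For $\kappa\ge2$ and $\varepsilon\to0$, the number of features needed to guarantee the ratio $1+\varepsilon$ is $(1+o(1))M\tau(\kappa)\log(1/\varepsilon)$, where $\tau$ is explicit and $\tau(\kappa)\sim(\log\kappa)/(2\pi^2)$ for large $\kappa$. If the operator built from the features must still have rank at most $M$, the logarithm becomes a power. For fixed $\kappa\ge2$, the number is then of order $M\varepsilon^{-1/3}$, up to a factor $\log^{2/3}(1/\varepsilon)$.

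## 1 Introduction

The relative K-L operator of Yamashita and Ogawa [1], [2] compresses a signal and suppresses noise in a single step. It was introduced for data compression and for pattern recognition.

Let $\mathcal H$ be a real or complex Hilbert space of finite dimension $N$. Let a signal $f$ and a noise $n$ in $\mathcal H$ have correlation operators $R$ and $Q$, both positive definite. For a noise level $\alpha>0$, put

$$J_\alpha[B]=E\|f-Bf\|^2+\alpha E\|Bn\|^2. \tag{1}$$

When $f$ and $n$ are uncorrelated, this is the mean square error of $Bg$ as an estimate of $f$, where $g=f+\sqrt\alpha\,n$. A relative K-L operator of degree $M$ minimizes eq.(1) among operators of rank at most $M$. Its general form is given in [1], and extensions are given in [3], [4].

These results require $\alpha$ to be known when the data are compressed. Suppose instead that a front end knows $R$, $Q$, and only the bounds $1\le\alpha\le\kappa$. It stores the projection of $g$ onto a subspace $V$, which we call a feature space. A decoder later learns $\alpha$ and estimates $f$. For white noise nothing is lost, because the $M$-dimensional K-L subspace of $R$ serves every level. We determine how far this property extends to general noise.

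Eldar and Merhav [5] used the ratio of mean square errors to design a single estimator under covariance uncertainty. The closest mathematical work concerns one linear system depending on a parameter. Its solutions are approximated at an exponential rate by the span of a few sampled solutions [6], and Zolotarev's theory selects good samples [7]. Our Lemma 1 belongs to this line of work. It is essentially the interpolation bound for Markov functions of Beckermann, Bisch and Luce [8]. The rational functions in our first example, and the use of a quotient $P(-a)/P(a)$, come from the theory of optimal grids [9], [10].

Two further issues arise here. First, a lower bound must cover every feature space, including those which are adapted to $R,Q$ and which mix all $M$ outputs. Second, the rank constraint allows the optimal range to jump as $\alpha$ varies. To our knowledge, the three theorems below, which deal with both issues, are new.

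Section 2 collects the tools. Section 3 states the results, and Sections 4–6 prove them.

## 2 Mathematical preliminaries

We write $P_V$ for the orthogonal projection onto $V$. For $A\ge0$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues, continued by zeros. Let $\sigma_M(A)$ be the sum of the first $M$ of them. It is the maximum of $\operatorname{tr}[PA]$ over orthogonal projections $P$ of rank at most $M$.

Let $D(V,\alpha)$ be the minimum of $J_\alpha[B]$ subject to $B=BP_V$. Let $D_M(V,\alpha)$ be the minimum when $B$ must also have rank at most $M$. Thus $D_M(\alpha)=D_M(\mathcal H,\alpha)$ is the error of the relative K-L operator.

For an injective operator $W$ with range $V$, put

$$U_\alpha=R+\alpha Q,\qquad G^V_\alpha=RW(W^*U_\alpha W)^{-1}W^*R,\qquad G_\alpha=RU_\alpha^{-1}R. \tag{2}$$

Completing the square and truncating a singular value decomposition, as in [1], gives

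$$D(V,\alpha)=\operatorname{tr}R-\operatorname{tr}G^V_\alpha,\qquad D_M(V,\alpha)=\operatorname{tr}R-\sigma_M(G^V_\alpha). \tag{3}$$

In particular, $\operatorname{tr}[R-G_\alpha]\le D_M(\alpha)$. For every $e\in\mathcal H$,

$$\langle(R-G^V_\alpha)e,e\rangle=\min_{w\in V}\{\langle R(e-w),e-w\rangle+\alpha\langle Qw,w\rangle\}, \tag{4}$$

$$\langle(G_\alpha-G^V_\alpha)e,e\rangle=\min_{w\in V}\|U_\alpha^{1/2}(w-U_\alpha^{-1}Re)\|^2. \tag{5}$$

If $\alpha\le\beta$, then $U_\alpha\le U_\beta\le(\beta/\alpha)U_\alpha$, so that

$$(\alpha/\beta)G^V_\alpha\le G^V_\beta\le G^V_\alpha. \tag{6}$$

Given distinct nodes $\alpha_j=a_j^2$ with $a_j>0$ $(j=1,\dots,k)$, define polynomials $u,v$ of degrees $k,k-1$, and a function $b$, by

$$\prod_j(a_j+z)^2=u(z^2)+zv(z^2),\qquad b(\alpha)=\prod_j\frac{a_j-\sqrt\alpha}{a_j+\sqrt\alpha}. \tag{7}$$

Then $u(\alpha)^2-\alpha v(\alpha)^2=\prod_j(\alpha_j-\alpha)^2$. The function

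$$\Phi(\alpha)=\frac{u(\alpha)^2}{\alpha v(\alpha)^2}=\left(\frac{1+b(\alpha)^2}{1-b(\alpha)^2}\right)^2 \tag{8}$$

is at least 1 for $\alpha>0$, and it equals 1 at the nodes.

Let $\mu(x)=\frac\pi2K(\sqrt{1-x^2})/K(x)$, where $K$ is the complete elliptic integral of the first kind. Put $\tau(\kappa)=\mu(\kappa^{-1/2})/\pi^2$. The standard bounds $\log(1/x)\le\mu(x)\le\log(4/x)$ give

$$\log\kappa\le2\pi^2\tau(\kappa)\le\log(16\kappa). \tag{9}$$

The gap in the second inequality tends to zero as $\kappa\to\infty$.

The Zolotarev number is

$$Z_k=\inf_r\frac{\sup_{1\le a\le\sqrt\kappa}|r(a)|}{\inf_{1\le a\le\sqrt\kappa}|r(-a)|}, \tag{10}$$

where $r$ runs over quotients of polynomials of degree at most $k$. We use two classical facts; see [11, Sections 50–51] and [12, Section 3]. The first is

$$\mu(Z_k)=k/\tau(\kappa),\qquad e^{-k/\tau(\kappa)}\le Z_k\le4e^{-k/\tau(\kappa)}. \tag{11}$$

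The second is that there are nodes $\alpha_j$, called the Zolotarev nodes, and points $\beta_l$ such that

$$1=\beta_0<\alpha_1<\beta_1<\dots<\alpha_k<\beta_k=\kappa,$$

and $b^2\le Z_k$ on $[1,\kappa]$, with equality at each $\beta_l$. For these nodes the maximum of $\Phi$ on $[1,\kappa]$ is

$$\zeta_k=\Phi(\beta_l)=\left(\frac{1+Z_k}{1-Z_k}\right)^2. \tag{12}$$

The identity $\mu(x)\mu\big(\frac{1-x}{1+x}\big)=\pi^2/2$ gives $\tau(\zeta_k)=\tau(\kappa)/(2k)$. Hence $\zeta_k\sim(16\kappa)^{1/(2k)}/16$ for fixed $k$ as $\kappa\to\infty$.

## 3 Feature spaces for an unknown noise level

**Definition 1.** For $\kappa>1$, let

$$\rho(M,m,\kappa)=\sup_{N,R,Q}\ \min_{\dim V\le m}\ \max_{1\le\alpha\le\kappa}\frac{D(V,\alpha)}{D_M(\alpha)}. \tag{13}$$

Let $d(M,\kappa,\varepsilon)$ be the least $m$ for which $\rho(M,m,\kappa)\le1+\varepsilon$. Define $d^*(M,\kappa,\varepsilon)$ in the same way, with $D_M(V,\alpha)$ in the numerator.

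**Theorem 1.** Let $m\ge M$ and $k=\lfloor m/M\rfloor$. Then

$$1+\left(1-\frac1M\Big\lfloor\frac m{k+1}\Big\rfloor\right)(\zeta_k-1)\le\rho(M,m,\kappa)\le\zeta_k+1. \tag{14}$$

The coefficient of $\zeta_k-1$ is always at least $1/M$. It is at least $1/(k+1)$ when $m=kM$.

**Corollary 1.** For fixed $m\ge M$, the ratio $\rho(M,m,\kappa)$ has order $\kappa^{1/(2\lfloor m/M\rfloor)}$ as $\kappa\to\infty$. Moreover, $\zeta_m\le\rho(1,m,\kappa)\le\zeta_m+1$.

Thus $M$ features can lose a factor of order $\sqrt\kappa$, and the exponent does not improve until $2M$ features are kept. The proof of Theorem 1 also gives an exact result for estimating one linear functional $\langle f,e\rangle$.

**Corollary 2.** For $k\ge1$,

$$\sup_{N,R,Q,\ e\ne0}\ \min_{\dim V\le k}\ \max_{1\le\alpha\le\kappa}\frac{\langle(R-G^V_\alpha)e,e\rangle}{\langle(R-G_\alpha)e,e\rangle}=\zeta_k.$$

The next theorem treats ratios near 1.

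**Theorem 2.** For $\kappa>1$ and $0<\varepsilon\le1$,

$$M\tau(\kappa)\log(1+2/\varepsilon)\le d(M,\kappa,\varepsilon)\le M\tau(\kappa)\log(24/\varepsilon)+10\kappa^3M. \tag{15}$$

As $\varepsilon\to0$, uniformly in $M\ge1$ and $\kappa\ge2$,

$$d(M,\kappa,\varepsilon)=(1+o(1))\,M\tau(\kappa)\log(1/\varepsilon). \tag{16}$$

The lower bounds in Theorems 1 and 2 also apply to nonlinear estimation of $f$ from $P_Vg$. Indeed, take $f,n$ independent and centered Gaussian, circular in the complex case. The conditional mean is then linear, so no estimator has error below $D(V,\alpha)$.

The answer changes if the decoder must keep the degree $M$.

**Theorem 3.** There are absolute constants $c,C>0$ such that, for $\kappa\ge2$ and $0<\varepsilon\le1/200$,

$$cM\varepsilon^{-1/3}\le d^*(M,\kappa,\varepsilon)\le CM(\log\kappa)\,\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon). \tag{17}$$

If the supremum in Definition 1 is restricted to commuting $R,Q$, the lower bound remains valid, and the factor $\log^{2/3}(1/\varepsilon)$ can be omitted.

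## 4 Proof of Theorem 1

We need two lemmas. The first bounds the loss of features sampled at several levels; compare [8].

**Lemma 1.** If $V$ contains $U_{\alpha_j}^{-1}Re$ for distinct positive nodes $\alpha_1,\dots,\alpha_k$, then for all $\alpha>0$,

$$\langle(R-G^V_\alpha)e,e\rangle\le\Phi(\alpha)\langle(R-G_\alpha)e,e\rangle. \tag{18}$$

**Proof.** At a node this follows from eq.(5), so assume that $\alpha$ is not a node. Put

$$s(t)=\frac{t^kv(-1/t)}{\prod_j(1+\alpha_jt)},\qquad r(t)=\frac{s(t)}{s(-1/\alpha)},\qquad h(t)=\frac{1-r(t)}{1+\alpha t}.$$

Taking imaginary parts in eq.(7) at $z=i/\sqrt t$ shows that $|s(t)|\le\sqrt t$ for $t>0$. Since $s(-1/\alpha)=v(\alpha)/\prod_j(\alpha_j-\alpha)$, we obtain $r(t)^2\le\alpha t(\Phi(\alpha)-1)$. Therefore

$$(1-h(t))^2+\alpha t\,h(t)^2=\frac{\alpha t+r(t)^2}{1+\alpha t}\le\Phi(\alpha)\frac{\alpha t}{1+\alpha t}. \tag{19}$$

Since $r(-1/\alpha)=1$, the function $h$ is a linear combination of the functions $1/(1+\alpha_jt)$. Put $T=R^{-1/2}QR^{-1/2}$. Then $w=R^{-1/2}h(T)R^{1/2}e$ belongs to $V$. Insert this $w$ in eq.(4) and apply eq.(19) to the eigenvalues of $T$. Since

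$$R-G_\alpha=R^{1/2}\alpha T(I+\alpha T)^{-1}R^{1/2},$$

eq.(18) follows. ∎

We now construct the example. Fix any $k\ge1$ and use the Zolotarev nodes. For $y>0$, eq.(7) gives

$$\frac{v(-y^2)}{u(-y^2)}=\frac1y\tan\Big(2\sum_j\arctan\frac y{a_j}\Big).$$

The angle increases from 0 to $k\pi$. Hence $v/u$ has $k$ simple negative poles, all with positive residues. Thus there are $c_i>0$ and distinct $s_i>0$ such that

$$\varphi(\alpha):=\frac{\alpha v(\alpha)}{u(\alpha)}=\sqrt{\frac\alpha{\Phi(\alpha)}}=\sum_{i=1}^k\frac{c_i\alpha}{\alpha+s_i}. \tag{20}$$

Let $\mathcal H$ be the direct sum of $k+1$ copies of an $M$-dimensional space $\mathcal E$. Define

$$R_\omega=\operatorname{diag}(\omega I,c_1I,\dots,c_kI),\qquad Q_0=\operatorname{diag}\Big(0,\frac{c_1}{s_1}I,\dots,\frac{c_k}{s_k}I\Big),$$

and let $L(x_0,\dots,x_k)=x_0+\dots+x_k$. The error in estimating $Lf$ from the feature space $V$ is

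$$F_\omega(V,\alpha)=\sum_e\min_{w\in V}\Big\{\omega\|e-w_0\|^2+\sum_{i=1}^kc_i\Big(\|e-w_i\|^2+\frac\alpha{s_i}\|w_i\|^2\Big)\Big\}, \tag{21}$$

where $e$ runs over an orthonormal basis of $\mathcal E$. We have $F_\omega(\mathcal H,\alpha)=M\varphi(\alpha)$. Let $F_\infty$ be the increasing limit as $\omega\to\infty$.

**Lemma 2.** Suppose that $\rho=\rho(M,m,\kappa)$ is finite. There is a subspace $V$ of dimension at most $m$ such that $w\mapsto w_0$ maps $V$ onto $\mathcal E$, and

$$F_\infty(V,\alpha)\le\rho M\varphi(\alpha)\qquad(1\le\alpha\le\kappa). \tag{22}$$

**Proof.** For $\eta>0$, put $T=(L^*L+\eta I)^{1/2}$ and take the positive definite pair

$$R=TR_\omega T,\qquad Q=T(Q_0+\eta I)T.$$

Let $\hat G$ denote the operators of eq.(2) for the pair $(R_\omega,Q_0+\eta I)$. Then $G_\alpha^{T^{-1}V}=T\hat G_\alpha^VT$.

Fix $\omega$ and let $\eta\to0$. By eq.(3), $D(T^{-1}V,\alpha)\to F_\omega(V,\alpha)$. Also $D_M(\alpha)\to M\varphi(\alpha)$, because the limit of $T$ has rank $M$. Both limits are uniform, since $\alpha$ and the subspaces of dimension at most $m$ range over compact sets.

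It follows that the set of such $V$ satisfying $F_\omega(V,\alpha)\le\rho M\varphi(\alpha)$ on $[1,\kappa]$ is nonempty. These sets are compact and decrease with $\omega$, so they have a common element $V$. It satisfies eq.(22). If $w\mapsto w_0$ were not onto, eq.(21) would tend to infinity with $\omega$. ∎

**Proof of Theorem 1.** For the upper bound, let $S$ be spanned by $M$ leading eigenvectors of $R$, or let $S=\mathcal H$ if $N<M$. Put $V=\sum_jU_{\alpha_j}^{-1}RS$, with the Zolotarev nodes. Then $\dim V\le kM$, and Lemma 1 gives

$$D(V,\alpha)\le\zeta_k\operatorname{tr}[R-G_\alpha]+\operatorname{tr}R-\sigma_M(R)\le(\zeta_k+1)D_M(\alpha).$$

For the lower bound, take $V$ from Lemma 2. Define two quadratic forms on $V^\perp$:

$$A_\alpha(y)=\Big\|y_0+\sum_{i=1}^k\frac{s_iy_i}{s_i+\alpha}\Big\|^2,\qquad\Delta_\alpha(y)=\sum_{i=1}^k\frac{s_i\|y_i\|^2}{c_i(s_i+\alpha)}.$$

The surjectivity in Lemma 2 shows that $\Delta_\alpha$ is positive definite on $V^\perp$.

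Put $U=R_\omega+\alpha Q_0$. The complement of $V$ for the inner product $\langle U\cdot,\cdot\rangle$ is $U^{-1}V^\perp$. Moreover,

$$A_\alpha(y)=\|LR_\omega U^{-1}y\|^2,\qquad\langle U^{-1}y,y\rangle=\|y_0\|^2/\omega+\Delta_\alpha(y).$$

Apply eq.(5), which needs only $U>0$, to the vectors $L^*e$. Summing over $e$ and letting $\omega\to\infty$ gives

$$F_\infty(V,\alpha)-M\varphi(\alpha)=\sum_yA_\alpha(y), \tag{23}$$

where $y$ runs over any $\Delta_\alpha$-orthonormal basis of $V^\perp$.

Consider the form

$$\Psi_\alpha=(\Phi(\alpha)-1)\varphi(\alpha)\Delta_\alpha-A_\alpha=\frac uv\Delta_\alpha-(\varphi\Delta_\alpha+A_\alpha).$$

We claim that each $y\in V^\perp$ satisfies $\Psi_{\beta_l}(y)\le0$ for some $l$.

Fix $y$. At $\alpha=-s_i$, the coefficients of $(\alpha+s_i)^{-2}$ in $\varphi\Delta_\alpha(y)$ and $A_\alpha(y)$ are $-s_i^2\|y_i\|^2$ and $s_i^2\|y_i\|^2$, and they cancel. Thus $\varphi\Delta_\alpha(y)+A_\alpha(y)$ has at most simple poles and is bounded at infinity. Its product with $u$ is a polynomial of degree at most $k$. Also $u\Delta_\alpha(y)$ is a polynomial of degree at most $k-1$. Hence $uv\Psi_\alpha(y)$ is a real polynomial in $\alpha$ of degree at most $2k-1$.

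This polynomial is nonpositive at every node $\alpha_j$. If it were positive at every $\beta_l$, it would have at least $2k$ zeros, counted with multiplicity. This is impossible, and the claim follows.

Let $\Omega_l\subset V^\perp$ be the positive spectral subspace of $\Psi_{\beta_l}$. The claim gives $\bigcap_l\Omega_l=\{0\}$. Since $\dim V^\perp\ge(k+1)M-m$, some $\Omega_l$ has codimension in $V^\perp$ at least

$$p=M-\lfloor m/(k+1)\rfloor.$$

On its orthogonal complement in $V^\perp$ we have $A_{\beta_l}\ge(\zeta_k-1)\varphi(\beta_l)\Delta_{\beta_l}$. Eqs.(22) and (23) now give $(\rho-1)M\ge p(\zeta_k-1)$, which is the lower bound in eq.(14). ∎

For Corollary 2, the upper bound is Lemma 1. For the lower bound, take $M=1$, $m=k$, and $e=(1,\dots,1)$. Repeat the argument with the pair $(R_\omega,Q_0+\eta I)$, omitting $T$ in Lemma 2.

## 5 Proof of Theorem 2

**The lower bound.** Suppose that $\rho=\rho(M,m,\kappa)$ is finite. Apply Lemma 2 with an arbitrary $k$. Write an injective operator with range $V$ in blocks $W_0,\dots,W_k$, and put

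$$S(\alpha)=\sum_{i=1}^kc_i\Big((W_0-W_i)^*(W_0-W_i)+\frac\alpha{s_i}W_i^*W_i\Big).$$

This operator is positive definite for $\alpha>0$. As $\omega\to\infty$, the minimum in eq.(21) tends to

$$\min_{W_0z=e}\langle S(\alpha)z,z\rangle=\langle Y(\alpha)e,e\rangle,\qquad Y(\alpha)=(W_0S(\alpha)^{-1}W_0^*)^{-1}.$$

Comparison with the minimum over $\mathcal H$ gives $Y(\alpha)\ge\varphi(\alpha)I$. Eq.(22) gives $\operatorname{tr}Y(\alpha)\le\rho M\varphi(\alpha)$.

Put $\theta=\zeta_k^{-1/2}$ and let $1\le a\le\sqrt\kappa$. By eq.(20), $\theta a\le\varphi(a^2)\le a$. Hence the eigenvalues $x_1,\dots,x_M$ of $Y(a^2)/(\theta a)$ are at least 1, and their mean is at most $\rho/\theta$.

The polynomial

$$P(a)=\det\big(S(a^2)+\theta aW_0^*W_0\big)$$

has degree at most $2m$, and $P(\pm a)=\det S(a^2)\prod_j(1\pm1/x_j)$. The function $(x-1)/(x+1)$ is nonnegative, increasing and concave for $x\ge1$. The inequality of arithmetic and geometric means and Jensen's inequality therefore give

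$$0\le\frac{P(-a)}{P(a)}=\prod_{j=1}^M\frac{x_j-1}{x_j+1}\le\left(\frac{\rho-\theta}{\rho+\theta}\right)^M. \tag{24}$$

Use $r(a)=P(-a)/P(a)$ in eq.(10). Since $r(-a)=1/r(a)$, we obtain

$$e^{-2m/\tau(\kappa)}\le Z_{2m}\le\left(\frac{\rho-\theta}{\rho+\theta}\right)^{2M}.$$

Let $k\to\infty$, so that $\theta\to1$. Then $(\rho-1)/(\rho+1)\ge e^{-m/(M\tau(\kappa))}$. For $\rho\le1+\varepsilon$, this gives the lower bound in eq.(15).

**The upper bound.** We estimate $M$ fixed directions accurately and several more directions coarsely. The gain from the latter pays for the movement of the optimal range.

Let $e_i$ be orthonormal eigenvectors of $G_1$, with eigenvalues $\lambda_i=\lambda_i(G_1)$. Put $e_i=0$ for $i>N$. Set

$$q=\lceil2\kappa\rceil,\qquad p=(q+1)M,\qquad t=\sum_{i=M+1}^p\lambda_i,$$

and let $\Pi$ project onto the span of $e_1,\dots,e_p$. Split $G_\alpha$ into $G_\alpha^{1/2}\Pi G_\alpha^{1/2}$ and $G_\alpha^{1/2}(I-\Pi)G_\alpha^{1/2}$. Subadditivity of $\sigma_M$ and the bounds $G_1/\kappa\le G_\alpha\le G_1$ give

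$$\sigma_M(G_\alpha)\le\sigma_M(\Pi G_\alpha\Pi)+M\lambda_{p+1}\le\operatorname{tr}[\Pi G_\alpha]-\frac t\kappa+\frac tq\le\operatorname{tr}[\Pi G_\alpha]-\frac tq. \tag{25}$$

Take $k=\lceil\tau(\kappa)\log(24/\varepsilon)\rceil$. Then $Z_k\le\varepsilon/6$, so that $\zeta_k\le1+\varepsilon$. Let $V$ be spanned by the following vectors $U_\beta^{-1}Re_i$:

- those with $i\le M$ and $\beta$ one of the $k$ Zolotarev nodes;
- those with $M<i\le p$ and $\beta=1+l/q$, where $1\le l\le\lceil q(\kappa-1)\rceil$.

Its dimension is at most $M(k+q^2\kappa)\le M(k+9\kappa^3)$.

Given $\alpha\in[1,\kappa]$, choose a point of the second grid with $\alpha\le\beta\le\alpha+1/q$. For $M<i\le p$, eqs.(5) and (6) give

$$\langle G^V_\alpha e_i,e_i\rangle\ge\langle G^V_\beta e_i,e_i\rangle=\langle G_\beta e_i,e_i\rangle\ge\langle G_\alpha e_i,e_i\rangle-\lambda_i/q.$$

For $i\le M$ use Lemma 1. Summing and using eq.(25), we obtain

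$$\operatorname{tr}G^V_\alpha\ge\operatorname{tr}[\Pi G_\alpha]-t/q-\varepsilon\operatorname{tr}[R-G_\alpha]\ge\sigma_M(G_\alpha)-\varepsilon D_M(\alpha).$$

By eq.(3), this proves eq.(15).

**Uniformity in $\kappa$.** Let $\varepsilon$ be so small that $\kappa_0=\log^{1/4}(1/\varepsilon)\ge2$. Divide $[1,\kappa]$ into $s=\lceil\log\kappa/\log\kappa_0\rceil$ intervals with equal endpoint ratios. Apply eq.(15) to each interval after rescaling $Q$, and add the feature spaces. This gives

$$d(M,\kappa,\varepsilon)\le Ms\,\tau(\kappa^{1/s})\log(24/\varepsilon)+10Ms\kappa_0^3.$$

For $\kappa\ge2$ we have $s=O(\tau(\kappa))$, so the last term is negligible in eq.(16). If $s\ge2$, eq.(9) gives

$$s\,\tau(\kappa^{1/s})\le\tau(\kappa)\Big(1+\frac{2\log16}{\log\kappa_0}\Big),$$

and this inequality is trivial for $s=1$. Together with the lower bound in eq.(15), this proves eq.(16). ∎

## 6 Proof of Theorem 3

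We prepare two constructions for the interval $1\le\alpha\le5/4$. We may assume $N>M$, since otherwise $V=\mathcal H$ suffices. Call $V$ *sufficient* if $D_M(V,\alpha)\le(1+\varepsilon)D_M(\alpha)$ on this interval. Put

$$\lambda=\lambda_{M+1}(G_1),\qquad\theta=\frac{M\lambda}{D_M(1)},\qquad C_1=RU_1^{-1/2},\qquad X=U_1^{-1/2}QU_1^{-1/2}.$$

Then $0\le X\le I$. With $x=\alpha-1\in[0,1/4]$,

$$G_\alpha=C_1(I+xX)^{-1}C_1^*. \tag{26}$$

The first construction is efficient when $\theta$ is small. It uses the familiar approximation of a convex function by tangents; see, for example, [13].

**Lemma 3.** There is a sufficient $V$ of dimension $O\big(M(\varepsilon^{-1/4}+\sqrt{\theta/\varepsilon})\big)$.

**Proof.** For $1\le\beta\le5/4$, let $P_\beta$ project onto $M$ leading eigenvectors of $G_\beta$. By eq.(6),

$$\|C_1^*(I-P_\beta)C_1\|=\|(I-P_\beta)G_1(I-P_\beta)\|\le\tfrac54\lambda_{M+1}(G_\beta)\le\tfrac54\lambda.$$

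Thus $C_1^*(P_\beta-P_1)C_1$ is a difference of two nonnegative operators of norm at most $5\lambda/4$. Its rank is at most $2M$, so its trace norm is at most $5M\lambda/2$. By eq.(26), the first two derivatives of $\alpha\mapsto\operatorname{tr}[(P_\beta-P_1)G_\alpha]$ are bounded in modulus by $\Lambda=5M\lambda$. Hence

$$h_\beta(\alpha)=\operatorname{tr}[(P_\beta-P_1)G_\alpha]+\Lambda\alpha^2/2$$

is convex, and $p(\beta)=h_\beta'(\beta)$ satisfies $|p(\beta)|\le3\Lambda$.

We have $h_\alpha(\alpha)\ge h_\beta(\alpha)\ge h_\beta(\beta)+p(\beta)(\alpha-\beta)$. Combining this with the same inequalities for $\alpha,\beta$ exchanged gives

$$0\le\sigma_M(G_\alpha)-\operatorname{tr}[P_\beta G_\alpha]=h_\alpha(\alpha)-h_\beta(\alpha)\le(p(\alpha)-p(\beta))(\alpha-\beta). \tag{27}$$

In particular, $p$ is nondecreasing.

Put $\eta=\min\{\varepsilon^{1/4},\sqrt{\varepsilon/(10\theta)}\}$. Partition $[1,5/4]$ into $O(1/\eta)$ sets, on each of which $\alpha+p(\alpha)/\Lambda$ varies by at most $\eta$. If $\alpha,\beta$ lie in the same set, then $|\alpha-\beta|\le\eta$, and the right side of eq.(27) is at most $\Lambda\eta^2\le\varepsilon D_M(1)/2$.

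Choose one $\beta$ in each set, and put the ranges of $U_\beta^{-1}RP_\beta$ and $U_{\beta+\eta}^{-1}RP_\beta$ into $V$. This uses $O(M/\eta)$ dimensions. For these two nodes and $\alpha$ in the same set, $|b(\alpha)|\le\eta^2/4$, so that $\Phi(\alpha)\le1+\varepsilon/2$. Lemma 1 and $D_M(1)\le D_M(\alpha)$ give

$$\sigma_M(G_\alpha^V)\ge\operatorname{tr}[P_\beta G_\alpha]-\tfrac\varepsilon2\operatorname{tr}[R-G_\alpha]\ge\sigma_M(G_\alpha)-\varepsilon D_M(\alpha).\qquad∎$$

The second construction is efficient when $\theta$ is large.

**Lemma 4.** Let $\ell=\lceil\log_4(1/\varepsilon)\rceil$. There is a sufficient $V$ of dimension at most $(\ell+1)^2M(1+5/\theta)$. If $R$ and $Q$ commute, the factor $(\ell+1)^2$ can be omitted.

**Proof.** The operator $A=C_1^*C_1$ has the same eigenvalues as $G_1$. Let $\Pi$ be its spectral projection for the eigenvalues at most $\lambda/5$. Since $\sum_{i>M}\lambda_i(G_1)\le D_M(1)$, the rank of $I-\Pi$ is at most $M(1+5/\theta)$.

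For $0\le j\le\ell$, regard

$$[\Pi(sA-xX)]^j(I-\Pi)$$

as a homogeneous polynomial in the scalar variables $s,x$. It has $j+1$ operator coefficients. Let $V_0$ be the sum of the ranges of all these coefficients, and put $V=U_1^{-1/2}V_0$. This gives the stated dimension. If $R,Q$ commute, then so do $A,X$, and all terms with $j\ge1$ vanish.

Fix $\alpha$. Let $e$ be one of $M$ leading orthonormal eigenvectors of $G_\alpha$. By eq.(6), its eigenvalue $\nu$ is at least $4\lambda/5$. Put

$$w=U_\alpha^{-1}Re,\qquad y=U_1^{1/2}w=(I+xX)^{-1}C_1^*e.$$

Since $C_1y=\nu e$, we have $y=(A/\nu-xX)y$. Hence $T=\Pi(A/\nu-xX)$ satisfies $Ty=\Pi y$ and $\|T\|\le1/2$. Also

$$\|\Pi y\|\le\tfrac14\|\Pi y\|+\tfrac14\|Xy\|,$$

so that $\|\Pi y\|\le\|Xy\|/3$. Iterating $y=(I-\Pi)y+Ty$ gives

$$y=\sum_{j=0}^{\ell}T^j(I-\Pi)y+T^\ell\Pi y.$$

The sum belongs to $V_0$. Eq.(5), the bound $\|Xy\|^2\le\langle Xy,y\rangle=\langle Qw,w\rangle$, and eq.(4) for the whole space now give

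$$\langle(G_\alpha-G^V_\alpha)e,e\rangle\le\tfrac54\,4^{-\ell}\|\Pi y\|^2\le\varepsilon\langle Qw,w\rangle\le\varepsilon\langle(R-G_\alpha)e,e\rangle.$$

Summing over the $M$ eigenvectors shows that $V$ is sufficient. ∎

**Proof of Theorem 3.** Put $H=(\ell+1)^2$ in general, and $H=1$ in the commuting case. Use Lemma 3 if $\theta\le(\varepsilon H^2)^{1/3}$, and Lemma 4 otherwise. Since $H=O(\varepsilon^{-1/2})$, either choice gives dimension $O(M(H/\varepsilon)^{1/3})$. Cover $[1,\kappa]$ by $O(\log\kappa)$ intervals with endpoint ratio $5/4$. Rescaling $Q$ on each interval and adding the feature spaces proves both upper bounds.

For the lower bound, put $q=\lfloor(200\varepsilon)^{-1/3}\rfloor\ge1$. Let $\mathcal H$ be the orthogonal sum of $q$ spaces of dimension $M$, with projections $\Pi_1,\dots,\Pi_q$. Define

$$a_i=1+\frac{2i}{5q},\qquad R=\sum_ia_i^{-1}\Pi_i,\qquad Q=\sum_ia_i^{-3}\Pi_i. \tag{28}$$

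Suppose that $D_M(V,\alpha)\le(1+\varepsilon)D_M(\alpha)$ on $[1,2]$. Fix $j$ and take $\alpha=a_j^2$. Then $I\le U_\alpha\le3I$ and $D_M(\alpha)\le\operatorname{tr}R\le qM$. The eigenvalue of $G_\alpha$ on the $i$-th block is $\gamma_i=a_i/(a_i^2+a_j^2)$. For $i\ne j$,

$$\gamma_j-\gamma_i=\frac{(a_i-a_j)^2}{2a_j(a_i^2+a_j^2)}\ge\frac1{100q^2}. \tag{29}$$

Let $B$ attain $D_M(V,\alpha)$. The range $S$ of $B^*$ lies in $V$ and has dimension at most $M$. Since $D(S,\alpha)\le J_\alpha[B]$, eq.(3) gives $\operatorname{tr}G^S_\alpha\ge M\gamma_j-\varepsilon qM$.

Let $W$ be an isometry onto $S$, and put

$$\Pi=U_\alpha^{1/2}W(W^*U_\alpha W)^{-1}W^*U_\alpha^{1/2}.$$

This is an orthogonal projection of rank at most $M$. Since $R$ and $U_\alpha$ commute, $\operatorname{tr}G^S_\alpha=\operatorname{tr}[\Pi G_\alpha]$. Eq.(29) therefore gives

$$M\gamma_j-\varepsilon qM\le M\gamma_j-\frac{M-\operatorname{tr}[\Pi\,\Pi_j]}{100q^2}.$$

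As $100\varepsilon q^3\le1/2$, it follows that $\operatorname{tr}[\Pi\,\Pi_j]\ge M/2$.

Finally, $U_\alpha\ge I$ gives $\Pi\le U_\alpha^{1/2}P_VU_\alpha^{1/2}$, and $U_\alpha\le3I$ then gives $\operatorname{tr}[P_V\Pi_j]\ge M/6$. Summing over $j$ yields $\dim V\ge qM/6$. This proves the lower bound, with commuting $R$ and $Q$. ∎

## 7 Conclusion

The $M$ features of a relative K-L operator cannot in general be made independent of the noise level. We found the exact exponent of the worst-case loss for each fixed number $m\ge M$ of features, and the sharp leading term in the number needed for a loss of $1+\varepsilon$. When the decoder must keep rank at most $M$, the exponent of $1/\varepsilon$ in that number is $1/3$.

For this last problem, we have not determined the sharp dependence on $\kappa$, or whether noncommuting $R,Q$ require a logarithmic factor.
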